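\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}

\begin{document}

\title{Concomitant Group Testing via the First Positive Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Bui and Scarlett on concomitant group testing, which provides randomized one-stage, two-stage, three-stage, and Las Vegas designs for identifying two semi-defective sets. We split the items at random into an ordered list of blocks, and locate the first prefix of the list that tests positive. By a union bound, its last block is likely to meet exactly one of the two sets, in which case the preceding blocks meet exactly the other. All four designs follow from this observation and a known splitting routine for standard group testing, whose short analysis we include, so that no external result is needed. The proof also requires less knowledge of the set sizes and gives faster decoding. Searching for positive prefixes adaptively recovers the deterministic adaptive theorem of Bui and Scarlett as well.
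\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing seeks to locate a few special items among many by testing pools of items rather than individuals. In the standard model~\cite{dorfman}, there is one hidden set, and a test reveals whether the pool meets it. A design is judged by how many tests it makes, how many stages they are arranged in, and how long decoding takes.

Bui and Scarlett~\cite{bs} introduced \emph{concomitant group testing} (ConcGT), in which there are several hidden sets and a test only reveals whether the pool meets all of them. Their main theorem~\cite[Thm.~4]{bs} gives four randomized designs for two hidden sets, and a companion result~\cite[Thm.~2]{bs} gives deterministic adaptive designs. In this work, we give simpler proofs of both.

\subsection{Motivation}

ConcGT models effects that need one ingredient of each of several kinds, such as a chemical reaction or a combination of drugs. Its difficulty is that a negative test does not say which kind is absent. Once we hold a pool lacking exactly one kind, that kind can be found by standard group testing. In~\cite{bs}, such pools are sought among independent random samples, so one must estimate how often a sample is suitable, and then recognize the suitable samples by testing them against each other. Both tasks become immediate if the pools are nested instead.

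\subsection{Problem formulation}
\label{sub:prob}

\begin{problem} (Concomitant group testing~\cite{bs})
Let $m \geq 2$, and let $S_1, \ldots, S_m$ be unknown, nonempty, pairwise disjoint subsets of $[n] = \{1,\ldots,n\}$, called the semi-defective sets. A pool $X \subseteq [n]$ is positive if it meets every $S_i$, and is negative otherwise. The task is to determine $\{S_1, \ldots, S_m\}$ by testing pools.
\end{problem}

The pools of a stage may depend only on the outcomes of earlier stages. The sets $S_i$ are fixed and arbitrary, and all probabilities refer to the randomness of the design. A Monte Carlo design has a fixed budget of tests and may fail, while a Las Vegas design never fails but has a random cost.

Time means decoding time in the word-RAM model, with constant-time access to each test outcome and each stored random choice. As usual for bounds that are sublinear in $n$~\cite{bs,cn,ps}, it excludes drawing the design and assembling the pools. Logarithms are natural unless a base is shown.

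\subsection{Related work}

{\bf Concomitant group testing.} The only earlier proofs that we know of the two theorems are those in~\cite{bs}. We keep their reduction to standard group testing, stated in~\eqref{eq:anchor} below. Damaschke~\cite{damaschke} used auxiliary pools in a similar way for threshold group testing.

{\bf Searching for one positive tuple.} Binary search is a standard adaptive way to find one edge of a hidden hypergraph; see Angluin and Chen~\cite{ac}. The first step of our deterministic design is a search of this kind, and its second step is classical multi-stage splitting~\cite{li}. Our randomized designs compress the search into a single stage. Their analysis compares the smallest random labels in two sets, as is also done in min-wise hashing~\cite{broder}.

{\bf Fast decoding.} The routine in Lemma~\ref{lem:split} is the non-adaptive binary splitting design of Cheraghchi and Nakos~\cite{cn} and Price and Scarlett~\cite{ps}. Bounds on its mean cost appear in~\cite[Lemmas 3 and 4]{ps}, and both the recursion for the mean and the use of a timer appear in Wang, Gabrys, and Guruswami~\cite[Sec.~III]{wgg}. We claim no novelty for this lemma. We observe that these mean bounds are all that ConcGT requires, so the tail bounds and for-all guarantees of those works can be dispensed with.

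\subsection{Contributions}

We begin with the deterministic result, proved in Section~\ref{sec:det}.

\begin{theorem} (Adaptive deterministic design)
\label{thm:det}
For every $m \geq 2$, there is a deterministic ConcGT algorithm, given only $n$ and $m$, that uses at most $\frac{m+1}{3}\log_2 n$ stages. If $|S_i| \leq s_i \leq n$ for all $i$, then it makes $O\big(\sum_{i=1}^m s_i \log\frac{\e n}{s_i}\big)$ tests.
\end{theorem}

Our main contribution is the proof of the next theorem. It is given in Section~\ref{sec:rnd}, and does not depend on Section~\ref{sec:det}.

\begin{theorem} (Randomized designs)
\label{thm:rnd}
Let $m = 2$, and suppose that we know integers $\smin$ and $\smax$ with $1 \leq \smin \leq |S_i| \leq \smax \leq n$ for $i = 1,2$. Then $S_1$ and $S_2$ can be identified by each of the following:
\begin{itemize}
\item[(i)] A non-adaptive Monte Carlo design with $O\big(\frac{\smax^2}{\smin}\log n\big)$ tests, $O(\smax \log n)$ time, and success probability at least $0.99$.
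\item[(ii)] A two-stage Monte Carlo design with $O(\smax \log n)$ tests and time, and success probability at least $0.99$.
\item[(iii)] A three-stage Monte Carlo design with $O\big(\smax \log\frac{\e n}{\smax}\big)$ tests and time, and success probability at least $0.99$.
\item[(iv)] A Las Vegas design that always ends within three stages, with $O\big(\smax \log\frac{\e n}{\smax}\big)$ expected tests and time.
\end{itemize}
Only part (i) makes use of $\smin$.
\end{theorem}

\subsection{Comparisons}

Taking $\smin$ and $\smax$ to be the two exact set sizes gives every part of~\cite[Thm.~4]{bs}.\footnote{We write $\log\frac{\e n}{s}$ where~\cite{bs} writes $\log\frac{n}{s}$. These have the same order when $s/n$ is bounded away from $1$, and otherwise the former is the necessary reading. For instance, sizes $1$ and $n-1$ allow $n$ different answers, although $\smax\log\frac{n}{\smax} \leq 1$.} Theorem~\ref{thm:rnd} is slightly stronger. Parts (ii)--(iv) need only an upper bound on the sizes. The decoding time is smaller by a factor $\smax/\smin$ in (i), and by a logarithmic factor in (iii) and (iv). The Las Vegas design takes three stages in the worst case, rather than $3+\eta$ on average. Table~\ref{tbl:cmp} compares the two proofs.

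Theorem~\ref{thm:det} gives both parts of~\cite[Thm.~2]{bs} with one algorithm, since $\frac{m+1}{3}\log_2 n$ equals $\log_2 n$ for $m=2$, and is always less than $\frac{m\log n}{1-\log 2}$. It also avoids the additive $O(m^2\log n)$ tests in that result.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3.6cm}|p{6.4cm}|p{5.2cm}|}
\hline
Step & Proof in~\cite{bs} & This paper \\
\hline
Suitable pools exist & Two families of samples, analyzed with a hypergeometric estimate from~\cite{chan} & One random partition and a union bound \\
\hline
Recognizing these pools & Tests on all pairs of samples, and a case analysis of indicator and reference vectors & Take the first positive prefix \\
\hline
Standard group testing & Two theorems cited from~\cite{cn}: a for-each scheme and a list-disjunct construction & One recursion for a mean, proved here \\
\hline
Inexact set sizes & A second sampling analysis~\cite[App.~B]{bs} & No additional argument \\
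\hline
\end{tabular}
\caption{Ingredients of the two proofs for randomized designs.}
\label{tbl:cmp}
\end{table}

\subsection{Overview of Techniques}

We call a pool $A$ an \emph{anchor} for $S_i$ if it misses $S_i$ and meets every other semi-defective set. In this case, for every pool $X$,
\begin{equation}
A \cup X \text{ is positive} \iff X \cap S_i \neq \emptyset.
\label{eq:anchor}
\end{equation}
Thus, an anchor lets us perform standard group testing on $S_i$.

To find anchors for two sets, imagine adding items to a pool one at a time until it turns positive. The last item added lies in one of the sets, and the earlier items meet only the other. This produces both anchors at once, but testing all prefixes in one stage would cost $n$ tests. We therefore add the items in $O(\smax)$ random blocks. The same reasoning applies unless the last block meets both sets, which is unlikely and is revealed by testing that block.

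\section{Deterministic Design}
\label{sec:det}

Here we prove Theorem~\ref{thm:det}. If $n < 8$, we test all pools in one stage; the $S_i$ are the minimal sets whose complements are negative. Otherwise, let $b = 64$ and $H = \lceil \log_b n\rceil$. Since $\log_b n \geq \frac12$, we have $H \leq 2\log_b n = \frac13\log_2 n$. Add dummy items so that there are $b^H$ items in total.

\subsubsection{Procedure and correctness}
Let $d_i = \min S_i$, and index the sets so that $d_1 > \cdots > d_m$. The pool $\{d_1,\ldots,d_{i-1}\} \cup [j]$ is positive if and only if $j \geq d_i$. Hence, once $d_1,\ldots,d_{i-1}$ are known, a $b$-ary search over $j$ finds $d_i$ in $H$ stages of at most $b$ tests each. We do this for $i = 1,\ldots,m$ in turn.

Now $\{d_v : v \neq i\}$ is an anchor for $S_i$, and we treat all $i$ in parallel, starting from the interval $[b^H]$. In each stage, we cut every current interval into $b$ equal intervals, and use~\eqref{eq:anchor} to keep those that meet $S_i$. After $H$ stages, the remaining intervals are the singletons of $S_i$.

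\subsubsection{Complexity}
There are $(m+1)H \leq \frac{m+1}{3}\log_2 n$ stages. The number of tests in the splitting step for $S_i$ is at most
\begin{equation}
b\sum_{\ell=0}^{H-1}\min\{b^\ell, s_i\} \leq b\Big(2s_i + s_i\Big(1+\log_b\frac{n}{s_i}\Big)\Big) = O\Big(s_i\log\frac{\e n}{s_i}\Big),
\label{eq:detcount}
\end{equation}
because the terms with $b^\ell \leq s_i$ form a geometric series, and the others have $s_i < b^\ell < n$. The search for $d_i$ takes at most $bH$ tests, which is no more than the left side of~\eqref{eq:detcount}. Summing over $i$ proves Theorem~\ref{thm:det}.

\section{Randomized Designs}
\label{sec:rnd}

We now prove Theorem~\ref{thm:rnd}, so $m = 2$ throughout this section.

\textbf{Notations:} Given a partition of $[n]$ into possibly empty blocks $B_1,\ldots,B_q$, define the \emph{prefixes} $P_j = B_1 \cup \cdots \cup B_j$, with $P_0 = \emptyset$. Let $J$ be the least $j$ for which $P_j$ is positive; it exists because $P_q = [n]$. In a \emph{random partition}, each item chooses its block uniformly and independently.

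\textbf{Prefix subroutine:} The following lemma supplies the anchors for all four designs.

\begin{lemma}
\label{lem:prefix}
For any partition, if $B_J$ is negative, then $P_{J-1}$ and $B_J$ are anchors, one for each of $S_1$ and $S_2$. For a random partition and any $t \in [q]$,
\begin{equation}
\Pr[B_J \text{ is positive}] \leq \frac{2\smax}{q}, \qquad \Pr[J > t] \leq 2\Big(1-\frac{t}{q}\Big)^{\smin}.
\label{eq:prefix}
\end{equation}
\end{lemma}

\begin{proof}
Let $J_i$ be the index of the first block that meets $S_i$, so that $J = \max\{J_1,J_2\}$. Suppose that $J = J_1$, the other case being symmetric. Then $B_J$ meets $S_1$ and $P_{J-1}$ does not. If $B_J$ is negative, then it misses $S_2$, so $P_{J-1}$ meets $S_2$. This proves the first claim.

If $B_J$ is positive, then an item of $S_2$ chose block $J_1$, or an item of $S_1$ chose block $J_2$. The sets are disjoint, so $J_1$ is independent of the choices made in $S_2$, and vice versa. Each of these $|S_1|+|S_2|$ events therefore has probability $1/q$, which gives the first bound. The second follows from $\Pr[J_i > t] = (1-t/q)^{|S_i|}$.
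\end{proof}

\textbf{Splitting subroutine:} Once the anchors are found, we use the following form of the design of~\cite{cn,ps}. A complete proof is given in Appendix~\ref{app:split}.

\begin{lemma}
\label{lem:split}
Let $k \in [n]$ and $h = \lceil\log_2\frac{n}{k}\rceil$. For each integer $r \geq 0$, there are a random family $\cM_r$ of $4k(h+r)$ pools and a decoder with the following property. For every $S \subseteq [n]$ with $|S| \leq k$, when told which pools meet $S$, the decoder returns a list $L \supseteq S$ with $\E|L \setminus S| \leq k4^{-r}$, in expected time $O(k(h+r+1))$.
\end{lemma}

From now on, we set $k = \smax$ and $C = 1000$, and random partitions have $q = C\smax$ blocks. Let $L_i$ be the list that the decoder returns for $S = S_i$, and let $\tau$ be the bound from Lemma~\ref{lem:split} on the expected total time to compute $L_1$ and $L_2$. These lists and their running times depend on $\cM_r$, but not on the partition.

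To \emph{test $\cM_r$ with $A$} means to test $A \cup X$ for every $X \in \cM_r$. If $B_J$ is negative, then by~\eqref{eq:anchor} and Lemma~\ref{lem:prefix}, testing $\cM_r$ with $P_{J-1}$ and with $B_J$, and decoding the two outcome vectors, yields $L_1$ and $L_2$ in some order. The Monte Carlo designs declare failure if $B_J$ is positive, or if this decoding exceeds time $C\tau$. By~\eqref{eq:prefix} and Markov's inequality,
\begin{equation}
\Pr[B_J \text{ is positive, or computing } L_1, L_2 \text{ takes longer than } C\tau] \leq \frac{2}{C} + \frac{1}{C} = \frac{3}{C}.
\label{eq:abort}
\end{equation}

\subsection{Non-adaptive design}

\subsubsection{Encoding and decoding procedure}
Let $r = \lceil\log_4(C\smax)\rceil$ and $t = \min\big\{q, \big\lceil \frac{q\log C}{\smin}\big\rceil\big\}$, and draw a random partition. For every $j \in [t]$, test $P_j$ and $B_j$, and test $\cM_r$ with $P_{j-1}$ and with $B_j$. If none of $P_1,\ldots,P_t$ is positive, declare failure. Otherwise, read off $J$, decode the two outcome vectors belonging to $j = J$, and output the two lists.

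\subsubsection{Correctness}
By~\eqref{eq:prefix} and the choice of $t$, we have $\Pr[J > t] \leq 2/C$. By Lemma~\ref{lem:split} and the choice of $r$, we have $\Pr[L_i \neq S_i] \leq \E|L_i\setminus S_i| \leq 1/C$ for $i = 1,2$. Together with~\eqref{eq:abort}, these give an error probability of at most $7/C < 0.01$. Any smaller constant can be obtained by increasing $C$.

\subsubsection{Complexity}
Since $t = O(\smax/\smin)$ and $|\cM_r| = O(\smax\log n)$, the number of tests is $2t(1+|\cM_r|) = O\big(\frac{\smax^2}{\smin}\log n\big)$. The decoding time is $O(t + C\tau) = O(\smax\log n)$. This proves part (i).

\subsection{Two-stage design}

In the first stage, test all $q$ prefixes and all $q$ blocks of a random partition, which reveals $J$. In the second stage, test $\cM_r$ only with $P_{J-1}$ and with $B_J$, for the same $r$ as above, and output the two lists. The error probability is at most $3/C + 2/C < 0.01$. There are $2q + 2|\cM_r|$ tests and the time is $O(q + C\tau)$, and both are $O(\smax\log n)$. This proves part (ii).

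\subsection{Three-stage design}
\label{sub:three}

Run the two-stage design with $r = 0$, so that $|\cM_0|$ and $\tau$ are $O\big(\smax\log\frac{\e n}{\smax}\big)$. In the third stage, for each of the two anchors $A$ and each item $x$ on the list obtained with $A$, test $A \cup \{x\}$. Since $L_i \supseteq S_i$, these tests determine both sets exactly by~\eqref{eq:anchor}. Hence, the only source of error is the event in~\eqref{eq:abort}.

Lists produced within time $C\tau$ have total length $O(\tau)$. The number of tests and the time are therefore $O(q + |\cM_0| + \tau) = O\big(\smax\log\frac{\e n}{\smax}\big)$ in the worst case. This proves part (iii).

\subsection{Las Vegas design}

In the first stage, test the prefixes and blocks of $R = \lceil\log\frac{\e n}{\smax}\rceil$ independent random partitions. If $B_J$ is negative in one of them, use that partition for the last two stages of Section~\ref{sub:three}, with no time limit. The output is then always correct, and the expected number of tests and time spent are $O(qR + |\cM_0| + \tau) = O\big(\smax\log\frac{\e n}{\smax}\big)$.

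Otherwise, use the second stage to test the $n$ prefixes of the partition $B_j = \{j\}$. A singleton is always negative, so Lemma~\ref{lem:prefix} gives two anchors, and we perform the third stage with both lists equal to $[n]$. This is again always correct. It costs $O(n)$ tests and time, but occurs with probability at most $(2/C)^R \leq \e^{-R} \leq \smax/n$, so it adds only $O(\smax)$ to the expectations. This proves part (iv), and hence Theorem~\ref{thm:rnd}.

\section{Conclusion}

We have shown that the first positive prefix of a random partition is likely to separate two semi-defective sets. Combined with a mean bound for binary splitting, this yields all four randomized guarantees of~\cite{bs}, and an adaptive search over prefixes yields the deterministic adaptive ones. We have not revisited the counting bound or the non-adaptive deterministic design~\cite[Thms.~1 and 3]{bs}, whose arguments are already brief. For $m > 2$, the last negative prefix is an anchor for at most one of the sets, and it would be interesting to find an equally simple way to obtain all $m$ anchors in one stage.

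\appendices

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}

The \emph{classes} at level $\ell \geq 0$ are the nonempty residue classes of $[n]$ modulo $2^\ell k$. There are $k$ classes at level $0$, each class splits into at most two children at the next level, and all classes from level $h$ onward are singletons. For each $\ell = 1,\ldots,h+r$, create $4k$ pools, and put each class of level $\ell$ into one of them, uniformly and independently. These pools form $\cM_r$.

The decoder keeps all classes at level $0$. At each later level, it keeps a class if its parent was kept and its pool meets $S$. It returns the items kept at level $h+r$. A class that meets $S$ is always kept, so $L \supseteq S$.

Let $z_\ell$ be the expected number of kept classes at level $\ell$ that miss $S$, so that $z_0 \leq k$. For $\ell \geq 1$, condition on the placements at all earlier levels, and on the placements of the at most $k$ classes of level $\ell$ that meet $S$. This determines which of the $4k$ pools of level $\ell$ meet $S$, and there are at most $k$ of them. Any other class of that level lands in one of these pools with probability at most $\frac14$. Therefore,
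\begin{equation}
z_\ell \leq \tfrac14 \cdot 2(k + z_{\ell-1}) \quad \text{for } \ell \leq h, \qquad\quad z_\ell \leq \tfrac14 z_{\ell-1} \quad \text{for } \ell > h,
\end{equation}
where the second bound holds because a singleton is its own only child. By induction, $z_\ell \leq k$ for all $\ell$, and $\E|L\setminus S| = z_{h+r} \leq k4^{-r}$.

Finally, represent each class by its least element $x$. The children of a class at level $\ell$ are then $x$ and, if it is at most $n$, also $x + 2^\ell k$. The decoder thus spends constant time per kept class. On average it keeps at most $2k$ classes at each of the $h+r+1$ levels, which gives the stated time. \hfill$\square$

\end{document}
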